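# A Ramanujan Threshold for Universal Compressive Inverse Light Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the illumination used to acquire an inverse light transport matrix can be fixed once for all scenes. We consider $N\times N$ symmetric positive definite transport matrices with condition number at most $\kappa>1$ whose inverses have at most $d\ge3$ nonzero off-diagonal entries per row. For fixed $d$ and $\kappa$, the least number of patterns that determines all of them undergoes a phase transition at the Ramanujan ratio
$$\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.$$
It is $\Theta(\log N)$ below $\kappa_d$, $(\log N)^{3+o(1)}$ at $\kappa_d$, and $\Theta(N^\alpha)$ above it, for an explicit $\alpha\in(0,1)$. Bernoulli patterns and $\ell_1$ minimization attain the upper bounds. The lower bounds hold for all patterns and all decoders, even for nonnegative transport matrices.

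We also treat arbitrary transport matrices whose inverses have at most $k\ge3$ nonzeros per row, counting exact measurements only. Here fixed illumination needs all $N$ patterns, while deterministic illumination with feedback needs $\Theta(\sqrt{kN})$, and two batches achieve this. Complete proofs are in the supplementary material.

## 1 Introduction

A forward light transport matrix (*f*-LTM) $T$ maps illumination patterns, the columns of $L\in\mathbb R^{N\times m}$, to photographs $C=TL$. Chu et al. [9] observed that the inverse (*i*-LTM) $H=T^{-1}$ satisfies $HC=L$, so its sparse rows can be recovered directly by compressed sensing. The sensing matrix is then $C^\top$, which depends on the scene. Their condition for recovery accordingly involves both the patterns and the unknown $T$.

Ordinary compressed sensing is *universal*: one sensing matrix serves every sparse signal [8]. In this work we ask whether the compressive inverse is universal too. Can a short list of patterns be stored in a projector and be guaranteed to work for every scene?

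For positive definite scenes of bounded degree, the answer depends on the condition number through a sharp threshold. Below it, universality costs only a constant factor over ordinary $\ell_1$ recovery. Above it, every list of fewer than $cN^\alpha$ patterns produces identical photographs of two substantially different scenes. The threshold is invisible when the scene is fixed before the patterns are drawn. We then determine how much feedback from the camera helps. Throughout, $T$ is square and $H$ is exactly sparse.

## 2 Previous Work

### 2.1 Inverse light transport

Seitz et al. [21] used the *i*-LTM to separate bounces, and Peers et al. [17] acquired the *f*-LTM compressively. The closest work is [9]. It proves $\ell_1$ recovery of $k$-sparse rows when $\kappa_{2k}^2(T)\gamma<1+\sqrt2$. Here $\kappa_{2k}$ is a restricted condition number and $\gamma$ is an isometry ratio of $L^\top$ adapted to $T$.

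Results on anisotropic random measurements [19] give recovery from $O(\log N)$ patterns for any fixed sparsity and condition number. They hold with high probability for each fixed $T$, and do not give one $L$ for all $T$.

### 2.2 Recovery from matrix-vector products

Halikias and Townsend [12] count the products needed for several structured families. Jambulapati et al. [14] recover spectral approximations of inverse M-matrices with randomized adaptive queries. Schäfer and Owhadi [20] treat elliptic solution operators. Park and Nakatsukasa [16] combine decay bounds with compressed sensing to approximate functions of sparse matrices, and our upper bound is in the same spirit. The decay rate we use is due to Demko, Moss and Smith [10].

### 2.3 Design of inputs

Hayden et al. [13] show that inputs applied to one node at a time may fail to identify a sparse network until every node has been driven. They also study adaptive designs by simulation. For the three-dimensional conductivity equation, Alberti et al. [1] show that finitely many prescribed boundary conditions cannot exclude critical points for all conductivities. Our lower bounds are quantitative obstructions of this kind, valid for arbitrary inputs.

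The ratio $\kappa_d$ is familiar from Ramanujan graphs and spectral sparsification [6]. We know of no earlier occurrence of it as a threshold for identifiability.

## 3 Universal Compressive Inverse

Let $\ell_i\in\mathbb R^m$ be the $i$-th row of $L$, so that $L^\top u=\sum_i u_i\ell_i$. The decoder of [9] estimates the $i$-th row of $H$ by
$$\text{(P)}\qquad \min\|h\|_1\quad\text{subject to}\quad C^\top h=\ell_i .$$
We work in the sparsifying basis. For a fixed orthonormal basis $W$, replace $T,L,C$ by $W^\top TW,\ W^\top L,\ W^\top C$. Nonnegativity below refers to this basis. The norm $\|\cdot\|$ is Euclidean or spectral.

**Definition 3.1.** $\mathcal H(N,d,\kappa)$ is the set of symmetric positive definite $N\times N$ matrices with condition number at most $\kappa$ and at most $d$ nonzero off-diagonal entries per row. A matrix $L$ is *universal* for a class if $H\mapsto H^{-1}L$ is injective on it. We write $m^*(N,d,\kappa)$ for the least number of columns of a universal matrix for $\mathcal H(N,d,\kappa)$.

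Fix $d\ge3$ and $\kappa>1$, and put
$$b=d-1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta=q\sqrt b,\qquad \alpha=1+\frac{2\ln q}{\ln b}.$$
Then $\theta^2=b^\alpha$, and $\theta-1$ has the sign of $\kappa-\kappa_d$. Until Section 3.3, implied constants may depend on $d$ and $\kappa$.

### 3.1 Compressibility of the *f*-LTM

Universality depends on how far a column of $T$ can spread. Put $s_j=\min(3b^j,N)$.

**Lemma 3.1** (after [10]). *If $H\in\mathcal H(N,d,\kappa)$ has spectrum in $[1,\kappa]$, then every column of $T$ is a sum $\sum_{j\ge0}u_j$, where $u_j$ has at most $s_j$ nonzeros and $\|u_j\|\le 2q^j$.*

The $j$-th term thus has $\ell_1$ norm $O(\theta^j)$. Conversely, a large family of vectors with this decay can be built into scenes.

**Definition 3.2.** A *cascade* is a vector $u\in\mathbb R^N$ together with a rooted tree on some of its coordinates. The vector vanishes off the tree and is nonzero at the root. Every vertex $v$ has at most $b$ children, and
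$$\sum_{c\text{ child of }v}u_c^2\le q^2u_v^2,\tag{1}$$
with $q^2/2$ in place of $q^2$ at the root.

**Lemma 3.2.** *Suppose $u^+,u^-$ are nonnegative cascades with disjoint supports and $L^\top u^+=L^\top u^-$. Then there are $H,H'\in\mathcal H(N,d,\kappa)$ with entrywise nonnegative inverses such that*
$$H^{-1}L=H'^{-1}L,\qquad \|H\|,\|H'\|\le4,\qquad\|H-H'\|\ge q .\tag{2}$$

The matrix $H$ is the precision matrix of a Gaussian broadcast process on two trees. The equation $\theta=1$ reads $bq^2=1$, which has the form of the Kesten–Stigum threshold [15].

### 3.2 Reconstruction condition for all scenes

#### 3.2.1 When does one $L$ suffice for $\ell_1$ reconstruction?

Define
$$\Gamma=\sum_{j\ge0}q^j\sqrt{s_j\ln(eN/s_j)} .$$

**Theorem 3.1.** *Let $N\ge3$, let $L$ have independent uniform $\pm1$ entries, and let $m\ge c_0(d+1)\kappa^2\Gamma^2$, where $c_0$ is an absolute constant. With probability at least $1-1/N$, program (P) recovers every row of every $H\in\mathcal H(N,d,\kappa)$.*

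The proof also covers Bernoulli patterns drawn in the pixel basis, and it gives stability under noise (Section S2).

#### 3.2.2 When does every $L$ fail?

**Theorem 3.2.** *There is $c=c(d,\kappa)>0$ such that the following holds for all large $N$. Suppose that one of these conditions is met:*

1. *$m\le c\ln N$;*
2. *$\theta=1$ and $m\le c\,(\ln N)^3/(\ln\ln N)^5$;*
3. *$\theta>1$ and $m\le cN^\alpha$.*

*Then for every $L\in\mathbb R^{N\times m}$ there are $H,H'\in\mathcal H(N,d,\kappa)$ with nonnegative inverses that satisfy (2).*

Standard width bounds give a compressible vector in $\ker L^\top$, but such a vector need not come from a scene. In a cascade, small coordinates must hang from larger ones, and those larger coordinates contribute to $L^\top u$ as well. The main work is to cancel their contribution exactly.

#### 3.2.3 Where is the threshold?

**Theorem 3.3.** *For fixed $d\ge3$ and $\kappa>1$, as $N\to\infty$,*
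$$m^*(N,d,\kappa)=\begin{cases}\Theta(\log N),&\kappa<\kappa_d,\\[2pt] (\log N)^{3+o(1)},&\kappa=\kappa_d,\\[2pt] \Theta(N^{\alpha}),&\kappa>\kappa_d.\end{cases}$$

The threshold has a simple form in terms of interreflection. Up to scale, the members of $\mathcal H(N,d,\kappa)$ are the matrices $I-A$ with $A$ symmetric, of degree at most $d$, and $\|A\|\le\rho=(\kappa-1)/(\kappa+1)$. Logarithmically many universal patterns exist exactly when
$$\rho<2\sqrt{d-1}/d.$$
The right side is the spectral radius of simple random walk on the infinite $d$-regular tree.

### 3.3 What does feedback change?

Let $\mathcal R(N,k)$ consist of all invertible $H$ with at most $k$ nonzeros per row, with no bound on conditioning. A *deterministic adaptive strategy* chooses each batch of patterns as a function of the earlier photographs, and must always identify $H$. Measurements are exact, and we count only patterns, not computation.

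**Theorem 3.4.** *Let $3\le k\le N$.*

1. *Every universal $L$ for $\mathcal R(N,k)$ has at least $N$ columns.*
2. *Every deterministic adaptive strategy for $\mathcal R(N,k)$ uses at least $\sqrt{(k-2)N}-k/2$ patterns in the worst case. There is a strategy with two batches that uses at most $2\sqrt{kN}+2k+1$. The optimal number is therefore $\Theta(\sqrt{kN})$.*
3. *For the symmetric members of $\mathcal R(N,k)$, there is a deterministic adaptive strategy with $O(k^2\log N)$ patterns.*

*The implied constants are absolute.*

Part 3 shows that feedback removes the threshold of Theorem 3.3. Part 2 shows that without symmetry, a polynomial gap between deterministic and randomized illumination remains.

## 4 Examples and Comparison

This section evaluates the bounds. No experiments are reported.

**Location of the threshold.** We have $\kappa_3\approx33.97$, $\kappa_5=9$, $\kappa_{10}=4$ and $\kappa_{17}=25/9$. For $d=17$, condition number $2$ requires $\Theta(\log N)$ universal patterns, and condition number $9$ requires $\Theta(\sqrt N)$.

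**Comparison with the condition of [9].** Scenes with $\kappa\le3/2$ meet the conditioning requirement $\kappa_{2k}^2<1+\sqrt2$. However, $\kappa_d<3/2$ for $d\ge100$. For such $d$, no polylogarithmic list of patterns can meet the accompanying isometry requirement for all these scenes.

**Comparison of guarantees.** Table 1 lists the number of exact measurements for fixed $d,k\ge3$ and $\kappa>1$. Its first row is the standard fact that, for a fixed scene, any $2k$ rows of $TL$ are almost surely independent when $L$ has $2k$ Gaussian columns.

| Illumination | $\mathcal H$, $\kappa<\kappa_d$ | $\mathcal H$, $\kappa>\kappa_d$ | $\mathcal R(N,k)$ |
|---|---|---|---|
| Random, one scene | $O(1)$ | $O(1)$ | $O(1)$ |
| Deterministic adaptive, all scenes | $O(\log N)$ | $O(\log N)$ | $\Theta(\sqrt N)$ |
| Fixed, all scenes | $\Theta(\log N)$ | $\Theta(N^\alpha)$ | $N$ |

*Table 1: Patterns needed to determine the i-LTM.*

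## 5 Conclusion and future work

For positive definite scenes of bounded degree, the cost of universal illumination changes from logarithmic to polynomial at the Ramanujan ratio. Our bounds match up to constants on both sides of the threshold. At the threshold itself they differ by a factor of $(\log\log N)^5$, which we have not removed.

The indistinguishable scenes are nonnegative matrices, and we do not claim that they arise from a three-dimensional geometry. It also remains open to find the corresponding exponent for nonsymmetric scenes of bounded condition number, and to make the adaptive strategies efficient and stable.

---

# Supplementary Material

## S1 Tools

Write $z_h^*$ for the $h$-th largest magnitude of a coordinate of $z$. For a standard Gaussian vector $g$, put $w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$.

**(T1)** [7, Theorem 1.4]. Let $L$ have $m$ independent isotropic columns of sub-Gaussian norm $O(1)$, and let $K=-K$ lie in the unit ball. With probability at least $1-e^{-t^2}$,
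$$\sup_{x\in K}\big|\|L^\top x\|-\sqrt m\|x\|\big|=O(w(K)+t).$$

**(T2)** [18]. The $s$-sparse vectors in the unit ball have width $O(\sqrt{s\ln(eN/s)})$.

**(T3)** [2]. Let $n^{-1/2}\le\varepsilon<1/4$. An $n\times n$ real matrix with unit diagonal and off-diagonal magnitudes at most $\varepsilon$ has rank at least $c_1\ln n/(\varepsilon^2\ln(1/\varepsilon))$, for an absolute $c_1>0$.

The next two facts follow by taking basic solutions of linear programs with $m$ equality constraints.

**(T4)** Without changing $L^\top z$, a vector $z$ can be replaced by one with at most $m$ nonzeros, support inside the old support, and no larger $\ell_1$ norm.

**(T5)** Suppose $z$ is supported in $S$ and $\|z\|_\infty\le t$. Without changing $L^\top z$ or these two properties, we can arrange that $|z_i|=t$ for all but at most $m$ indices $i\in S$.

## S2 Proofs of Lemma 3.1 and Theorem 3.1

**Lemma 3.1.** Put $Y=((\kappa+1)I-2H)/(\kappa-1)$, so that $\|Y\|\le1$. The Chebyshev polynomials $P_j$ satisfy
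$$\frac{1-q^2}{1-2qy+q^2}=1+2\sum_{j\ge1}q^jP_j(y).$$
At $y=(\kappa+1-2x)/(\kappa-1)$, the left side equals $\sqrt\kappa/x$. Hence
$$T=\kappa^{-1/2}\Big(I+2\sum_{j\ge1}q^jP_j(Y)\Big).$$
The vector $P_j(Y)e_i$ has norm at most $1$. It is supported within distance $j$ of $i$ in the graph of $H$, and that ball has at most $1+d\sum_{t<j}b^t\le3b^j$ vertices. ∎

**Theorem 3.1.** Rescaling $H$ rescales the solution of (P), so assume that its spectrum lies in $[1,\kappa]$. Let $K$ be the convex hull of the columns of all such $T$ and their negatives. It lies in the unit ball. Lemma 3.1 and (T2) give $w(K)=O(\Gamma)$ with an absolute constant. Also $\Gamma\ge\sqrt{\ln N}$.

Apply (T1) with $t=\sqrt{\ln N}$. For $v\neq0$ we have $Tv/\|v\|_1\in K$ and $\|Tv\|\ge\|v\|/\kappa$. So, with probability at least $1-1/N$, simultaneously for all $T$ and $v$,
$$\|C^\top v\|=\|L^\top Tv\|\ge\sqrt m\,\|v\|/\kappa-c_2\Gamma\|v\|_1,$$
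where $c_2$ is absolute. The hypotheses of (T1) are unchanged if $L$ is replaced by $W^\top L$.

Let $h$ be a row of $H$, which has at most $k=d+1$ nonzeros. Suppose $\|\hat h\|_1\le\|h\|_1$, and put $v=\hat h-h$. The $\ell_1$ mass of $v$ off the support of $h$ is at most its mass on that support. Hence $\|v\|_1\le2\sqrt k\|v\|$. With $c_0=16c_2^2$,
$$\|C^\top v\|\ge\sqrt m\,\|v\|/(2\kappa).\tag{3}$$
If $\hat h$ is feasible for (P), then $C^\top v=0$, and so $v=0$. ∎

**Noise.** In the same normalization, suppose we observe $C+E$ with $|E_{ij}|\le\epsilon$. Then $\|E^\top x\|\le\epsilon\sqrt m\|x\|_1$ for all $x$, and $\|h\|_1\le\kappa\sqrt k$. Relax the constraint in (P) to $\|(C+E)^\top h-\ell_i\|\le\sigma$, where $\sigma=\epsilon\kappa\sqrt{km}$. The true row is feasible, and the error $v$ of any minimizer satisfies $\|C^\top v\|\le4\sigma$. By (3), $\|v\|\le8\epsilon\kappa^2\sqrt k$.

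## S3 Proof of Lemma 3.2

Delete all vertices with value zero. By (1), their descendants also have value zero. Put $u=u^+-u^-$. Define $A_{cv}=u_c/u_v>0$ when $c$ is a child of $v$ in either tree, and let all other entries of $A$ vanish.

The vector $w=(I-A)u$ is the restriction of $u$ to the two roots. Scale $u$ so that $\|w\|=1$. The rows of $A$ at the roots vanish, so $A^\top w=0$. For $0\le t\le q/2$, put
$$B_t=I-A+tww^\top,\qquad H_t=B_t^\top B_t=H_0+(2t+t^2)ww^\top .$$

Each row of $A$ has at most one nonzero, so $A^\top A$ is diagonal. Its entries are at most $q^2$, and at most $q^2/2$ at the roots. Therefore
$$(A-tww^\top)^\top(A-tww^\top)=A^\top A+t^2ww^\top\preceq q^2I .$$
The spectrum of $H_t$ thus lies in $[(1-q)^2,(1+q)^2]$, and the ratio of these endpoints is $\kappa$.

The nonzero off-diagonal entries of $H_t$ lie on the tree edges and on one edge joining the roots. All degrees are at most $b+1=d$, so $H_t\in\mathcal H(N,d,\kappa)$. These entries are negative, since $w$ has opposite signs at the two roots. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

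Finally, $H_0u=(I-A)^\top w=w$. For $C=H_0^{-1}L$ we get $w^\top C=u^\top L=0$, so $H_tC=L$ for every $t$. Take $H=H_0$ and $H'=H_{q/2}$. ∎

## S4 Proof of Theorem 3.2

By Lemma 3.2, it suffices to find $u^+$ and $u^-$. We do so directly in case 1.

In cases 2 and 3, we show that every matrix of the stated size annihilates a single cascade with arbitrary signs. This is enough. Apply the statement to the matrix with rows $\ell_{2i-1}-\ell_{2i}$, $i\le N/2$, and obtain a cascade $u$. If $u_i>0$, put $u^+_{2i-1}=u^-_{2i}=|u_i|$. If $u_i<0$, put $u^+_{2i}=u^-_{2i-1}=|u_i|$. Then $u^\pm$ are as required, and halving $N$ affects only $c$.

### S4.1 Case 1: the logarithmic bound

Assume $m\ge1$, and put
$$\tau=q/6,\quad\beta=2\log_2(1/\tau)>2,\quad r=1/(2\beta),\quad\eta=\tau8^{-\beta},\quad n=2m^2.$$
If $c$ is small, we can choose $2n$ disjoint blocks of indices, each of size greater than $(1+2\eta^{-r})^{m/r}$.

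**A kernel vector in each block.** We use a volume argument in a quotient space, as in [11]. On the span of the rows in a block, let $\varrho(y)$ be the minimum of $\sum_h|z_h|^r$ over vectors $z$ supported in the block with $L^\top z=y$. This defines a translation-invariant metric. Its ball of radius $R$ is $R^{1/r}$ times its unit ball, and $\varrho(\ell_i)\le1$.

Suppose all pairwise distances between the rows exceeded $\eta^r$. The balls of radius $\eta^r/2$ around them would be disjoint and would lie in the ball of radius $1+\eta^r/2$. Comparing volumes contradicts the size of the block.

So the block supports a vector $e_i-e_{i'}-z\in\ker L^\top$ with $i\ne i'$ and $\sum_h|z_h|^r\le\eta^r$. This vector has one distinguished coordinate in $[\frac12,\frac32]$ and another in $[-\frac32,-\frac12]$. The $h$-th largest of its other coordinates has magnitude at most $\eta h^{-2\beta}$.

**The trees.** Take vertices $x_j,y_j,f_j$ for $1\le j\le n$, with root $x_1$. The children of $x_j$ are $y_j$ and the leaf $f_j$. The children of $y_j$ are $x_{2j}$ and $x_{2j+1}$, when these exist. Give $x_j$ weight $j^{-\beta}$, and give $y_j$ and $f_j$ weight $\tau j^{-\beta}$. Each child has at most $\tau$ times the weight of its parent.

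Take a positive and a negative copy of this tree. Assign a separate block to each $x_j$ and each $y_j$. Label that vertex in the two copies by the two distinguished coordinates of the block, according to sign. Multiply each block's kernel vector by the weight of its vertex and add the results. This gives $u\in\ker L^\top$.

**The leaves.** Now let $z$ denote the part of $u$ outside the distinguished coordinates. The number of its entries of magnitude at least $s$ is at most
$$2\,\#\{(j,h):\eta(jh^2)^{-\beta}\ge s\}\le4(\eta/s)^{1/\beta}.$$
Thus $z_h^*\le\eta(4/h)^\beta$. The entries after the largest $m^2$ have total magnitude at most $\eta4^\beta m^{2-2\beta}\le\eta(4/m)^\beta$. Use (T4) to replace them by at most $m$ entries.

The new $z$ has at most $n$ nonzeros. Among its $h$ largest entries, at least $h/2$ are retained entries or at least $h/2$ are replacements. In either case,
$$z_h^*\le\eta(8/h)^\beta=\tau h^{-\beta}.$$
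Put the $h$-th largest entry on $f_h$, in the copy matching its sign, and delete unused leaves.

Every vertex has at most two children, each of magnitude at most $3\tau=q/2$ times its own. The positive and negative parts of the modified $u$ are therefore the required cascades. ∎

### S4.2 Case 2: the critical bound

Here $q^2=1/b$. For a small constant $\epsilon>0$, put
$$\Lambda=\frac{\epsilon\ln N}{(\ln\ln N)^2},\qquad m=\Big\lfloor\frac{\epsilon^3(\ln N)^3}{(\ln\ln N)^5}\Big\rfloor,$$
adding zero columns to $L$ if necessary. If some $\ell_i=0$, then $e_i$ is a cascade in the kernel, so assume otherwise.

A *representation* of $i$ is a vector $z$ with at most $m$ nonzeros such that $z_i=0$, $\|z\|_1\le\Lambda$ and $L^\top z=\ell_i$.

**Step 1: representations exist.** We claim that every set $S$ of $n_0=\lceil N^{1/4}\rceil$ indices contains some $i$ together with the support of a representation of $i$.

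Otherwise, by (T4), each $\ell_i$ with $i\in S$ lies outside $\Lambda$ times the absolutely convex hull of the other rows in $S$. Separation gives vectors $\xi_i$ with $\langle\xi_i,\ell_i\rangle=1$ and $|\langle\xi_i,\ell_j\rangle|\le1/\Lambda$ for $j\in S\setminus\{i\}$. The matrix of these inner products has rank at most $m$. By (T3), its rank is at least $(c_1/4)\epsilon^2(\ln N)^3/(\ln\ln N)^5$. This is a contradiction for $\epsilon<c_1/4$.

**Step 2: most indices have many representations.** Call $i$ *rich* if it has $M=\lceil\sqrt N\rceil$ representations with disjoint supports. If $i$ is not rich, take a maximal disjoint family of its representations. The union $E_i$ of their supports has size at most $Mm$ and meets the support of every representation of $i$.

Form a graph on the non-rich indices by joining $i$ to the non-rich members of $E_i$. Its average degree is at most $2Mm$. By Step 1, it has no independent set of size $n_0$. By Turán's bound, it has fewer than $n_0(2Mm+1)<N/2$ vertices.

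**Step 3: spreading a correction over many scales.** Let $l_0$ be least with $b^{l_0}\ge4m$. Label a complete $b$-ary tree with depths $0,\dots,l_0-1$ by a set $U$ of rich indices. Then $|U|\le4bm$. Let $u^0$ equal $2$ at the root and $b^{-l}$ at depth $l\ge1$, so that $\|u^0\|_1=l_0+1$.

Put $R=\lceil N^{1/3}\rceil$. Since $|U|(1+Rm)<M$, we can greedily choose $R$ representations of each $i\in U$, with all supports disjoint from each other and from $U$. Combine them with coefficients $-u_i^0$ and apply (T4). This gives vectors $z_1,\dots,z_R$ with disjoint supports outside $U$, each with at most $m$ nonzeros, such that
$$L^\top z_s=-L^\top u^0,\qquad\|z_s\|_1\le\Lambda(l_0+1).$$
Define
$$Z=\sum_{s=b^{l_0}}^R\frac1s\ge\frac{\ln N}4,\qquad z=\sum_{s=b^{l_0}}^R\frac{z_s}{sZ},\qquad\delta=\frac{\Lambda(l_0+1)}Z.$$
Then $L^\top(u^0+z)=0$. Both $l_0$ and $\ln m$ are $O(\ln\ln N)$, so for small $\epsilon$ we have $\delta(2+\ln m)\le1/(2b)$.

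The $s$-th summand of $z$ has $\ell_1$ norm at most $\delta/s$. Hence $\|z\|_\infty\le b^{-l_0}$, and for every $t>0$,
$$\#\{i:|z_i|>t\}\le\sum_{s\le\delta/t}\min\Big(m,\frac{\delta}{st}\Big)\le\frac\delta t(2+\ln m)\le\frac1{2bt}.\tag{4}$$

**Step 4: arranging the correction in a tree.** Let $D$ be least with $b^D\ge2mR$. For $l_0\le l<D$, let
$$S_l=\{i:b^{-l-1}<|z_i|\le b^{-l}\},$$
and let $S_D$ be the rest of the support of $z$. By (4) and the choice of $D$, we have $|S_l|\le b^l/2$ for all these $l$, including $D$.

Put $n_{l_0}=b^{l_0}$ and $n_{l+1}=b(n_l-m)$. Then
$$1\ge n_l/b^l\ge1-2mb^{-l_0}\ge\tfrac12 .$$
Enlarge each $S_l$ to size $n_l$ with unused indices. There are enough of them, since $b^D=o(N)$. Apply (T5) on each $S_l$ with $t=b^{-l}$. At least $n_l-m$ of its coordinates now have magnitude exactly $b^{-l}$.

Attach $S_{l_0}$ to the deepest level of $U$. Attach $S_{l+1}$ to $n_l-m$ of the saturated coordinates of $S_l$. In both cases use $b$ children per parent. Since $b\cdot b^{-2(l+1)}=q^2b^{-2l}$ and the root has value $2$, the result is a cascade in $\ker L^\top$. ∎

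### S4.3 Case 3: the polynomial bound

Define $p\in(1,2)$ by $b^{-1/p}=q/\sqrt b$, so that $\alpha=2-2/p$. Put
$$t_l=b^{-l/p},\qquad D=\lfloor\log_b(N/2)\rfloor,\qquad n=\lfloor b^D/2\rfloor,\qquad a_j=\epsilon\,t_D\sqrt{n/j}\quad(1\le j\le n).$$
Here $\epsilon\le b^{-1/2}$ is a positive constant with $b\epsilon^p/(2-p)\le\frac12$.

**A tree with leaves at many scales.** We have $a_j\le\epsilon q^D\le t_1$. Let $l_j$ be the largest $l\in\{1,\dots,D\}$ with $t_l\ge a_j$. Either $l_j=D$ or $b^{-l_j}\le b\,a_j^p$. Therefore
$$\sum_jb^{-l_j}\le nb^{-D}+b\epsilon^pb^{-D}n^{p/2}\sum_{j\le n}j^{-p/2}\le\frac12+\frac{b\epsilon^p}{2-p}\le1 .$$
By Kraft's inequality, there is a tree with at most $b$ children per vertex whose leaves $f_1,\dots,f_n$ have depths $l_1,\dots,l_n$. It has fewer than $b^D\le N/2$ inner vertices.

**Indices for the leaves.** Put $Q=4/(1-q^2)$, and assume
$$m\le\frac{\epsilon^2t_D^2n^2}{2Q}.\tag{5}$$
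The right side is $\Theta(N^\alpha)$ and is at most $n/2$. After deleting dependent columns, assume that $L$ has rank $m\ge1$; rank zero is trivial.

We use the maximum-volume principle (see [3]). Choose a set $F$ of $n$ indices that maximizes the determinant of $G=\sum_{i\in F}\ell_i\ell_i^\top$. Fix $v\notin F$, and put $G'=G+\ell_v\ell_v^\top$. The numbers $\lambda_i=\ell_i^\top G'^{-1}\ell_i$, $i\in F\cup\{v\}$, sum to $m$. Deleting row $i$ multiplies $\det G'$ by $1-\lambda_i$, so maximality gives $\lambda_v\le m/(n+1)$.

The vector $z_v=(\ell_i^\top G^{-1}\ell_v)_{i\in F}$ is supported in $F$ and satisfies
$$L^\top z_v=\ell_v,\qquad\|z_v\|^2=\ell_v^\top G^{-1}\ell_v=\frac{\lambda_v}{1-\lambda_v}\le\frac{2m}n .$$

**Cancelling the inner vertices.** Label the inner vertices by distinct indices outside $F$. Give the root the value $\pm2$, and give an inner vertex at depth $l\ge1$ the value $\pm t_l$. Since $b^lt_l^2=q^{2l}$, these values $u_v$ satisfy $\sum_vu_v^2\le Q$.

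Averaging over independent signs shows that, for some choice of signs, $z=\sum_vu_vz_v$ has $\|z\|^2\le2Qm/n$. By (5),
$$z_j^*\le\|z\|/\sqrt j\le a_j\le t_{l_j}.$$
Label $f_j$ by the index in $F$ of the $j$-th largest coordinate of $z$, and put $u=-z$ on $F$. Then $L^\top u=0$. Since $b\,t_{l+1}^2=q^2t_l^2$ and the root has magnitude $2$, the vector $u$ is a cascade. ∎

## S5 Proof of Theorem 3.3

The lower bounds are Theorem 3.2. For the upper bounds, put $D=\log_bN$. Separating the terms of $\Gamma$ with $3b^j>N$ gives
$$\Gamma=O\Big(\theta^D+\sum_{0\le j\le D}\theta^j\sqrt{1+D-j}\Big).$$
This is $O(D^{1/2})$ for $\theta<1$, $O(D^{3/2})$ for $\theta=1$, and $O(\theta^D)=O(N^{\alpha/2})$ for $\theta>1$. Now apply Theorem 3.1. ∎

## S6 Proof of Theorem 3.4

### S6.1 Fixed patterns

If $m<N$, take a nonzero $u\in\ker L^\top$, with support $i_1,\dots,i_s$. Let $H$ have unit diagonal and entries $H_{i_j,i_{j+1}}=-u_{i_{j+1}}/u_{i_j}$, with all other entries zero. Then $u^\top H=u_{i_1}e_{i_1}^\top$, so row $i_1$ of $H^{-1}L$ vanishes. Doubling $H_{i_1i_1}$ gives another member of $\mathcal R(N,k)$ with the same photographs. ∎

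### S6.2 Lower bound with feedback

Put $r=\lfloor\sqrt{(k-2)N}-(k-2)/2\rfloor$, which we may assume is positive, and put $g=\lceil r/(k-2)\rceil$. Then $rg\le r^2/(k-2)+r\le N$. Choose $r$ disjoint chains of $g$ indices each, and let $z_j$ be the last index of chain $j$.

An adversary maintains $H=I-A$, so that the response $x$ to a pattern $l$ solves $x=l+Ax$. Initially, each member of a chain receives its predecessor with coefficient $1$, and $A$ has no other entries. The rows of each chain have room for at least $g(k-2)\ge r$ further entries.

All chains start *dark*. The adversary keeps the graph of $A$ acyclic. For each dark chain $j$, it also keeps column $z_j$ of $A$ equal to zero, and $x_{z_j}=0$ in all photographs so far.

Given a new pattern, the adversary computes $x$. If $x_{z_j}=0$ for every dark $j$, it returns $x$. Otherwise it picks a dark $s$ with $x_{z_s}\ne0$ and declares chain $s$ *lit*. For every other dark $j$, it inserts the entry $-x_{z_j}/x_{z_s}$ in column $z_s$, in a row of chain $j$ that has room. It then returns the response of the updated matrix.

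Dark chains feed nothing outside themselves. So the graph stays acyclic, $x_{z_s}$ is unchanged, and each remaining dark $x_{z_j}$ becomes zero. Earlier photographs remain valid, because $x_{z_s}$ was zero in all of them.

Each pattern lights at most one chain. After fewer than $r$ patterns, some chain $j$ is still dark. Doubling $H_{z_jz_j}$ then gives a second scene with the same photographs. Thus at least $r\ge\sqrt{(k-2)N}-k/2$ patterns are needed. ∎

### S6.3 Upper bounds with feedback

Let $V(C)$ be the span of all $2k$-sparse vectors $v$ with $v^\top C=0$. The next lemma is a dimension count of the kind used in [4]. It uses two standard facts on semialgebraic sets [5]: projection does not increase dimension, and dimension is at most that of the base plus that of the largest fiber.

**Lemma S1.** *Let $\mathcal F\subseteq\mathcal R(N,k)$ be semialgebraic of dimension at most $P$, and let $s>2k$. There is $L\in\mathbb R^{N\times s}$ such that $\dim V(H^{-1}L)\le P/(s-2k)$ for all $H\in\mathcal F$.*

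*Proof.* Let $r=\lfloor P/(s-2k)\rfloor+1$. If $r>N$, there is nothing to prove. Otherwise, consider the tuples $(H,v_1,\dots,v_r,L)$ with $H\in\mathcal F$, where the $v_j$ are linearly independent and $2k$-sparse and $v_j^\top H^{-1}L=0$. For fixed $H$ and $v_j$, the matrix $L$ ranges over a linear space of dimension $(N-r)s$. The tuples therefore form a set of dimension at most
$$P+2kr+(N-r)s<Ns.$$
Its projection misses some $L$. ∎

**Two batches.** Use Lemma S1 with $P=kN$ and $s=2k+\lceil\sqrt{kN}\rceil$. After the first batch, compute $V=V(C)$, which has dimension at most $\sqrt{kN}$. Choose any $H_0\in\mathcal R(N,k)$ consistent with the photographs.

The rows of $H-H_0$ are $2k$-sparse and annihilate $C$, so they lie in $V$. Hence $H=H_0$ on $V^\perp$, and $T=H_0^{-1}$ on the known subspace $H_0V^\perp$. A second batch of $\dim V$ patterns, spanning a complement of this subspace, determines $T$. This completes part 2.

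**Symmetric scenes.** Let $\mathcal F$ be the semialgebraic set of symmetric members of $\mathcal R(N,k)$ consistent with all photographs so far. Suppose $\dim\mathcal F\le P$. Use Lemma S1 with $s=2k+4k^2$, so that $\dim V\le P/(4k^2)$ for the new batch.

Since $V$ has a basis of $2k$-sparse vectors, it is supported on a set $J$ with $|J|\le P/(2k)$. Any two scenes that remain consistent differ only in the columns $J$. By symmetry, they differ only in the rows $J$. The new consistent family therefore has dimension at most $k|J|\le P/2$.

Start with $P=kN$. After $O(\log N)$ batches we have $P<4k^2$. The next batch gives $V=\{0\}$, which determines $H$. The total is $O(k^2\log N)$ patterns, proving part 3. ∎
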